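\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\Delta}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title[A short proof of local likelihood asymptotics]
{A short proof of the local likelihood asymptotics for the Gaussian mixed-effects model with system noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Imamura, Masuda and Tajima showed that the Gaussian mixed-effects model with integrated Ornstein--Uhlenbeck noise is locally asymptotically normal and admits an efficient local maximum-likelihood estimator. Their proof computes three orders of derivatives of the log-likelihood and then appeals to Sweeting's general criterion.
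We give a direct proof that needs neither. The model is treated as a curved exponential family, and one elementary bound on its cumulant function yields the information matrix, the normal limit of the score, and the quadratic term of the likelihood expansion.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setup and objective}

We study the longitudinal model of Taylor, Cumberland and Sy \cite{TCS94}, in which individual $i\in\{1,\dots,N\}$ has the response
\begin{equation}
Y_i(t)=X_i(t)^\top\beta+Z_i(t)^\top b_i+W_i(t)+\epsilon_i(t).
\label{model}
\end{equation}
The standing assumptions are those of \cite{IMT23}.
\begin{itemize}
\item Individual $i$ is observed at times $0<t_{i1}<\dots<t_{in_i}\le T$, with $T$ fixed. The numbers $n_i$ and the non-random covariates $X_i(t)\in\R^{p_\beta}$ and $Z_i(t)\in\R^{p_b}$ are bounded uniformly in $t$, $i$ and $N$.
\item The random effect $b_i$ has law $N_{p_b}(0,G(\gamma))$, where $G$ is known and $\gamma\in\R^{p_\gamma}$.
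\item The system noise is $W_i(t)=\int_0^t\zeta_i(s)\,ds$, where $\zeta_i$ is the stationary solution of $d\zeta_i=-\alpha\zeta_i\,dt+\tau\,dw_i$ and $w_i$ is a standard Wiener process.
\item The measurement errors $\epsilon_i(t_{ij})$ have law $N(0,\sigma^2)$.
\item All the $b_i$, $W_i$ and $\epsilon_i(t_{ij})$ are independent.
\end{itemize}
The parameter $\theta=(\beta,v)$, with $v=(\gamma,\alpha,\tau,\sigma^2)$, ranges over a domain $\Theta\subset\R^{p_\beta}\times\R^{p_\gamma}\times(0,\infty)^3$. We put $p=p_\beta+p_\gamma+3$ and take all limits as $N\to\infty$.

Theorem 2.1 of \cite{IMT23} asserts the local asymptotic normality (LAN) of this model and the existence of an efficient local maximizer of the likelihood. Our objective is a short and elementary proof of both assertions, given in Section \ref{sec:main}.

The idea is as follows. The log-likelihood ratio of $\theta_0+h$ against $\theta_0$ is exactly
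\[
L(\eta(h))-\psi(\eta(h)),\qquad \psi(\eta)=\log E\big[e^{L(\eta)}\big],
\]
where $L$ is a centered random linear functional and $h\mapsto\eta(h)$ is a smooth non-random map. The score is $L$ applied to the linear part $\dot\eta$ of this map. So the non-random term of the log-likelihood ratio is $\psi$ along $\eta$, while the logarithm of the moment generating function of the score is $\psi$ along $\dot\eta$. A single quadratic approximation of $\psi$ handles both.

\subsection{Earlier work in brief}

The proof in \cite{IMT23} lists the first, second and third derivatives of the log-likelihood and proves a locally uniform law of large numbers for each block of the Hessian. The limit law of the score and the maximizer are then supplied by Sweeting's theorems \cite{Swe80}. Mardia and Marshall \cite{MM84} had used the same theorems for Gaussian spatial regression. Imamura and Masuda \cite{IM24} later treated a non-Gaussian version of \eqref{model} using Lyapunov's theorem and the Burkholder and Sobolev inequalities. They obtain more, including tail bounds for a global maximizer, but also assume more: four derivatives, global identifiability, and rates of convergence for the information. For covariances that are linear in the parameter, Shedden and Ekvall \cite{SE26} control the score and its roots through the operator and Frobenius norms of whitened matrices, which also appear below.

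The devices we combine are classical. Curved exponential families go back to Efron \cite{Efr75}. Expanding the exact Gaussian likelihood ratio in the covariance perturbation is a known way to prove LAN for centered models \cite{CGLL13,CSZ26}, and is the closest precedent for our argument. Reading the limit law of the score off the fact that densities integrate to one is an idea already used in \cite{Swe80}. Our last step is the usual comparison with the maximizer of an approximating quadratic, as in \cite{HP93}. The contribution here is to arrange these so that the whole theorem follows from one diagonalization, with no general theorem on likelihoods.

\section{Local asymptotics}
\label{sec:main}

Let $Y_i=(Y_i(t_{ij}))_{j\le n_i}$, and let $X_i$ and $Z_i$ be the matrices with rows $X_i(t_{ij})^\top$ and $Z_i(t_{ij})^\top$. The covariance matrix of $Y_i$ is
\begin{equation}
Q_i(v)=Z_iG(\gamma)Z_i^\top+H_i(\alpha,\tau)+\sigma^2I_{n_i}.
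\label{Q}
\end{equation}
Here $H_i$ is the covariance matrix of $(W_i(t_{ij}))_j$. Integrating the covariance $\frac{\tau^2}{2\alpha}e^{-\alpha|s-t|}$ of $\zeta_i$ in both variables gives its entries:
\begin{equation}
H_{i;jk}(\alpha,\tau)=\frac{\tau^2}{2\alpha^3}
\left(2\alpha\min(t_{ij},t_{ik})+e^{-\alpha t_{ij}}+e^{-\alpha t_{ik}}-1-e^{-\alpha|t_{ij}-t_{ik}|}\right).
\label{H}
\end{equation}
Put $n=\sum_in_i$. Stack the $Y_i$ into $Y\in\R^n$ and the $X_i$ into an $n\times p_\beta$ matrix $X$, and let $Q(v)=\diag(Q_1(v),\dots,Q_N(v))$. Then $Y\sim N_n(X\beta,Q(v))$ under $P_\theta$, so the log-likelihood is
\begin{equation}
\ell_N(\theta)=-\frac n2\log(2\pi)-\frac12\log\det Q(v)-\frac12(Y-X\beta)^\top Q(v)^{-1}(Y-X\beta).
\label{loglik}
\end{equation}

Fix the true value $\theta_0=(\beta_0,v_0)\in\Theta$, with $v_0=(\gamma_0,\alpha_0,\tau_0,\sigma_0^2)$, and write $E$ for the expectation under $P_{\theta_0}$. Define
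\[
\D_N=\frac1{\sqrt N}\,\partial_\theta\ell_N(\theta_0),\qquad \I_N=\diag(A_N,U_N),
\]
where, with $Q_i$ and its derivatives evaluated at $v_0$,
\[
A_N=\frac1N\sum_{i=1}^NX_i^\top Q_i^{-1}X_i,\qquad
(U_N)_{jk}=\frac1{2N}\sum_{i=1}^N\trace\left\{Q_i^{-1}(\partial_{v_k}Q_i)Q_i^{-1}(\partial_{v_j}Q_i)\right\}.
\]
We write $\D_N[u]=\D_N^\top u$ and $M[u^{\otimes2}]=u^\top Mu$. The Euclidean norm is $|\cdot|$, and the operator norm of a matrix is $\|\cdot\|$. The constants implied by $\lesssim$ and $O(\cdot)$ are non-random, and depend neither on $N$ nor on the variables $\eta$, $h$, $u$ used below.

\begin{thm}[{\cite[Theorem 2.1]{IMT23}}]
\label{thm}
Assume that
\begin{itemize}
\item $G$ is of class $\mathcal C^3$ in a neighborhood of $\gamma_0$;
\item $A_N\to A(v_0)$ and $U_N\to U(v_0)$ for some positive-definite matrices $A(v_0)$ and $U(v_0)$.
\end{itemize}
Put $\I(v_0)=\diag(A(v_0),U(v_0))$. Under $P_{\theta_0}$ we have the following.
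\begin{enumerate}
\item $\D_N\cil N_p(0,\I(v_0))$, and every bounded sequence $(u_N)$ in $\R^p$ satisfies
\[
\ell_N\Big(\theta_0+\frac{u_N}{\sqrt N}\Big)-\ell_N(\theta_0)
=\D_N[u_N]-\frac12\I(v_0)[u_N^{\otimes2}]+o_p(1).
\]
\item There are random vectors $\hat\theta_N$ which, with probability tending to $1$, are local maximum points of $\ell_N$, and which satisfy
\[
\sqrt N(\hat\theta_N-\theta_0)=\I(v_0)^{-1}\D_N+o_p(1)\cil N_p\big(0,\I(v_0)^{-1}\big).
\]
\end{enumerate}
\end{thm}

Three remarks describe what goes into the proof.

\begin{rem}[Hypotheses]
In \cite{IMT23}, $G$ is assumed to be $\mathcal C^3$ on the closure of its domain, and the limits $A(v)$ and $U(v)$ are assumed to exist for every $v$, to be $\mathcal C^1$, and to be locally uniformly positive definite. Those hypotheses imply the ones above, and the conclusions are the same.
\end{rem}

\begin{rem}[Facts used without proof]
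\label{rem:tools}
Beyond calculus, linear algebra and Slutsky's lemma, we use two textbook facts.
\begin{enumerate}
\item[(a)] If random vectors $\D_N$ satisfy $E[e^{\D_N[u]}]\to\exp(\frac12\Sigma[u^{\otimes2}])$ for every $u\in\R^p$, where $\Sigma$ is a covariance matrix, then $\D_N\cil N_p(0,\Sigma)$. This is the continuity theorem for moment generating functions \cite{Cur42} together with the Cram\'er--Wold device.
\item[(b)] A random function with continuous paths on a compact subset of $\R^p$ has a measurable maximizer \cite[Lemma 2]{Jen69}.
\end{enumerate}
\end{rem}

\begin{rem}[Other covariance structures]
The form of \eqref{Q} enters only through the bounds \eqref{bounds} below. The theorem therefore holds for any Gaussian model $N_n(X\beta,Q(v))$ with a $\mathcal C^3$ covariance obeying these bounds, when $A_N$ and $U_N$ are written in terms of $X$ and $Q$. In particular, the individuals need not be independent.
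\end{rem}

\begin{proof}[Proof of Theorem \ref{thm}]
Throughout, $N$ is large and $\theta=(\beta,v)=\theta_0+h$ with $|h|\le\delta$, where $\delta>0$ is small and independent of $N$. On this ball,
\begin{equation}
n\lesssim N,\qquad \|X\|\lesssim\sqrt N,\qquad \|Q(v)^{-1}\|\lesssim1,\qquad
\|\partial_v^mQ(v)\|\lesssim1
\label{bounds}
\end{equation}
for all multi-indices $m$ of order $0$ to $3$. The first two bounds follow from the standing assumptions, and the third from $Q(v)\ge\sigma^2I_n$. The last holds because the blocks $Q_i$ have bounded size and, by \eqref{Q} and \eqref{H}, their entries are uniformly bounded in $\mathcal C^3$. Put
\[
S=Q(v_0)^{1/2},\qquad \xi=S^{-1}(Y-X\beta_0)\sim N_n(0,I_n).
\]

\medskip
\noindent\emph{Step 1: One diagonalization.}
For a non-random pair $\eta=(a,B)$, with $a\in\R^n$ and $B$ a symmetric $n\times n$ matrix, define a norm, a quadratic form and a random linear form by
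\[
\|\eta\|=\frac{|a|}{\sqrt N}+\|B\|,\qquad
V(\eta)=|a|^2+\frac12\trace(B^2),\qquad
L(\eta)=a^\top\xi+\frac12\big(\xi^\top B\xi-\trace B\big).
\]
When $I_n-B$ is positive definite, also set
\[
\psi(\eta)=\frac12\left\{a^\top(I_n-B)^{-1}a-\log\det(I_n-B)-\trace B\right\}.
\]
Completing the square shows that $e^{L(\eta)-\psi(\eta)}$, as a function of $\xi$, is the density of $N_n((I_n-B)^{-1}a,(I_n-B)^{-1})$ with respect to $N_n(0,I_n)$. Hence
\begin{equation}
E\big[e^{L(\eta)}\big]=e^{\psi(\eta)}.
\label{mgf}
\end{equation}
Let $\lambda_k$ be the eigenvalues of $B$, and let $a_k$ and $z_k$ be the coordinates of $a$ and $\xi$ in an orthonormal eigenbasis. The $z_k$ are i.i.d.\ $N(0,1)$, and
\begin{align*}
L(\eta)&=\sum_{k=1}^n\Big\{a_kz_k+\frac{\lambda_k}2(z_k^2-1)\Big\},\\
2\psi(\eta)-V(\eta)&=\sum_{k=1}^n\Big\{\frac{a_k^2\lambda_k}{1-\lambda_k}-\log(1-\lambda_k)-\lambda_k-\frac{\lambda_k^2}2\Big\}.
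\end{align*}
The variables $z_k$ and $z_k^2-1$ are centered and uncorrelated, with variances $1$ and $2$. Since $|a|\le\sqrt N\|\eta\|$, $|\lambda_k|\le\|\eta\|$ and $n\lesssim N$, we read off
\begin{gather}
E\big[L(\eta)^2\big]=V(\eta)\lesssim N\|\eta\|^2,\qquad
|L(\eta)|\lesssim(N+|\xi|^2)\|\eta\|,
\label{L}\\
\big|\psi(\eta)-\tfrac12V(\eta)\big|\lesssim N\|\eta\|^3\qquad\text{if }\|\eta\|\le\tfrac12.
\label{psi}
\end{gather}

\medskip
\noindent\emph{Step 2: The exact likelihood ratio.}
Substituting $Y-X\beta=S\xi-X(\beta-\beta_0)$ in \eqref{loglik} gives
\begin{equation}
\ell_N(\theta_0+h)-\ell_N(\theta_0)=L(\eta(h))-\psi(\eta(h)),
\label{exact}
\end{equation}
where
\[
\eta(h)=\big(SQ(v)^{-1}X(\beta-\beta_0),\ I_n-SQ(v)^{-1}S\big).
\]
By \eqref{bounds} and the rule $\partial(Q^{-1})=-Q^{-1}(\partial Q)Q^{-1}$, every partial derivative of $\eta(\cdot)$ of order at most $3$ has norm $O(1)$. We have $\eta(0)=0$, and the linear part of $\eta(\cdot)$ at $0$ is, for $h=(h_\beta,h_v)$,
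\[
\dot\eta(h)=\Big(S^{-1}Xh_\beta,\ \sum_jh_{v,j}\,S^{-1}\partial_{v_j}Q(v_0)S^{-1}\Big),
\qquad\text{so that}\qquad V(\dot\eta(h))=N\I_N[h^{\otimes2}].
\]
Both $\eta(h)$ and $\dot\eta(h)$ have norm $O(|h|)$, which is at most $1/2$ if $\delta$ is small, and their difference has norm $O(|h|^2)$. By the Cauchy--Schwarz inequality for $V$ and by \eqref{L},
\[
|V(\eta(h))-V(\dot\eta(h))|\le V\big(\eta(h)-\dot\eta(h)\big)^{1/2}\,V\big(\eta(h)+\dot\eta(h)\big)^{1/2}\lesssim N|h|^3.
\]
Therefore \eqref{psi} shows that
\begin{equation}
\psi(\eta(h))\ \text{ and }\ \psi(\dot\eta(h))\ \text{ are both of the form }\ \frac N2\I_N[h^{\otimes2}]+O(N|h|^3).
\label{both}
\end{equation}

\medskip
\noindent\emph{Step 3: Proof of (1).}
Let $h=u/\sqrt N$. By \eqref{both}, the last term in \eqref{exact} has zero gradient at $h=0$, so $\D_N[u]=L(\dot\eta(h))$. For each fixed $u$, \eqref{mgf} and \eqref{both} now give
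\[
E\big[e^{\D_N[u]}\big]=e^{\psi(\dot\eta(h))}\longrightarrow\exp\Big(\frac12\I(v_0)[u^{\otimes2}]\Big).
\]
Hence $\D_N\cil N_p(0,\I(v_0))$, by Remark \ref{rem:tools}(a).

Define $R_N$ by
\begin{equation}
\ell_N\Big(\theta_0+\frac u{\sqrt N}\Big)-\ell_N(\theta_0)=\D_N[u]-\frac12\I_N[u^{\otimes2}]+R_N(u).
\label{R}
\end{equation}
By \eqref{exact} and \eqref{both}, $R_N(u)=L(\eta(h)-\dot\eta(h))+O(N|h|^3)$. Taylor's formula with integral remainder writes $\eta(h)-\dot\eta(h)$ as $\frac12\sum_{j,k}h_jh_k\,\partial_j\partial_k\eta(0)$ plus a pair of norm $O(|h|^3)$. The pathwise bound in \eqref{L} thus gives, for all $|h|\le\delta$ at once,
\[
|R_N(u)|\lesssim|h|^2\sum_{j,k=1}^p\big|L(\partial_j\partial_k\eta(0))\big|+|h|^3\,(N+|\xi|^2).
\]
The sum has expectation $O(\sqrt N)$ by the variance bound in \eqref{L}, and $E|\xi|^2=n\lesssim N$. Since $|u|\le N^{1/8}$ means $|h|\le N^{-3/8}$, we obtain
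\begin{equation}
\rho_N:=\sup_{|u|\le N^{1/8}}|R_N(u)|\qquad\text{satisfies}\qquad
E[\rho_N]\lesssim N^{-1/4}+N^{-1/8}\to0.
\label{rho}
\end{equation}
As $\I_N\to\I(v_0)$, this proves (1).

\medskip
\noindent\emph{Step 4: Proof of (2).}
Let $\hat u_N$ be a measurable maximizer of \eqref{R} over the ball $|u|\le N^{1/8}$, and let $u_N^*=\I_N^{-1}\D_N=O_p(1)$. Up to a term not depending on $u$, the right-hand side of \eqref{R} equals
\[
-\tfrac12\I_N\big[(u-u_N^*)^{\otimes2}\big]+R_N(u).
\]
With probability tending to $1$, the point $u_N^*$ lies in the ball. Comparing the values at $\hat u_N$ and $u_N^*$ then gives
\[
\I_N\big[(\hat u_N-u_N^*)^{\otimes2}\big]\le4\rho_N.
\]
By \eqref{rho} and the positive definiteness of $\I(v_0)=\lim\I_N$, it follows that
\[
\hat u_N=u_N^*+o_p(1)=\I(v_0)^{-1}\D_N+o_p(1)\cil N_p\big(0,\I(v_0)^{-1}\big).
\]
In particular, $\hat u_N$ is an interior point of the ball with probability tending to $1$. On that event, $\hat\theta_N:=\theta_0+\hat u_N/\sqrt N$ is a local maximum point of $\ell_N$.
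\end{proof}

\section{Discussion}

The only derivative evaluated in the proof is $\dot\eta$. The second and third derivatives of the non-random map $\eta(\cdot)$ merely have to be bounded. The formulas for $A_N$ and $U_N$, and the absence of a cross block between $\beta$ and $v$, are visible in the two terms of $V$.

Identity \eqref{exact} also explains why the Hessian calculations of \cite{IMT23} disappear. Together with \eqref{both}, it gives
\[
\partial_j\partial_k\ell_N(\theta_0)=L(\partial_j\partial_k\eta(0))-N(\I_N)_{jk}.
\]
By \eqref{L}, the first term on the right is centered and of order $\sqrt N$ whatever its explicit form, so there are no trace terms to cancel. All estimates are made under the single law $P_{\theta_0}$, which is why the information needs to converge only at $v_0$.

The argument relies on Gaussianity through \eqref{mgf}. It does not replace the quasi-likelihood analysis of \cite{IM24} for non-Gaussian noise and, like the original theorem, it makes no claim about the global maximizer.

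\end{document}
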